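# Temporally Extended Affordances at the Price of Primitive Ones

Claude

*Autonomous unpublished manuscript*

## Abstract

An agent with many skills needs to know which of them will go as intended in which situations. Khetarpal et al. (2021) formalize this knowledge as option affordances: the state-option pairs whose trajectory distribution is close to an intent in total variation. We ask how much experience it takes to find these pairs. We show that, up to logarithmic factors, the affordances of any finite set of options can be identified from as many rollouts as the primitive actions require. The bound is polylogarithmic in the number of options and does not depend on their duration. We prove a lower bound that matches it, up to logarithmic factors, across the trade-off between the degrees that must be accepted and those that must be rejected. When these degrees are well separated, the number of rollouts can be far smaller than the number of parameters of the environment.

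## 1 Introduction

A driver knows that a familiar manoeuvre will work on one street and fail on another, without having tried every manoeuvre on every street. Experience with one course of action informs judgements about many others. In reinforcement learning (RL), extended courses of action are described by options (Sutton et al., 1999). Khetarpal et al. (2021) attach to each option an *intent*, which is a desired distribution over its trajectories. They call a state-option pair *affordable* when the true distribution is close to the intended one.

Their planning and sample complexity guarantees take the affordances as given, while their experiments learn them. This leaves a basic question: **how many option executions does it take to find the affordances?**

One might expect the answer to be much larger than for primitive actions. There can be far more options than actions, and each can have infinitely many trajectories. Moreover, one-step errors do not determine trajectory errors. Suppose an option repeats a step $H$ times, and each step misses its intent by $\epsilon$ in total variation. If the error is a bias in a fair coin, the trajectory error is of order $\min\{1,\epsilon\sqrt H\}$. If it is a forbidden outcome, the trajectory error is of order $\min\{1,\epsilon H\}$. We show that these difficulties cost only logarithmic factors, none of which involves $H$.

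**Key Contributions.** We formulate affordance identification and give an algorithm for it (Sec. 3). We prove an upper bound for arbitrary intents and arbitrary terminating options, including history-dependent ones (Sec. 4.1). It requires no mixing, coverage or duration assumption. We then show that primitive actions alone need nearly as many rollouts (Sec. 4.2). These results extend the trade-off of Canonne et al. (2022) for tolerant testing from one finite distribution to all the trajectory distributions of a set of options at once.

## 2 Background

**Environment.** The state and action sets $\mathcal S$ and $\mathcal A$ are finite, with sizes $S$ and $A$. Each state-action pair $x$ has a known list $E_x\subseteq\mathcal S$ containing its possible successors. One may always take $E_x=\mathcal S$. Let $b_x=|E_x|$ and $d=\sum_x b_x$. A *model* $q$ assigns a distribution $q_x$ on $E_x$ to every $x$. The true model $p$ is unknown.

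**Options.** An option is a known randomized rule that, given the trajectory so far, either picks an action or stops. It takes at least one action. Markov options are a special case. For $z=(s,o)$, let $P_z^q$ be the law of the trajectory of $o$ started at $s$ under the model $q$.

We are given a finite set $\mathcal C$ of candidate state-option pairs, each of which terminates almost surely under $p$. A *rollout* is one draw from $P_z^p$, for a pair $z\in\mathcal C$ chosen by the agent.

**Intents and Affordances.** Each $z\in\mathcal C$ has a known intent $I_z$, which may be any distribution over finite trajectories. Following Khetarpal et al. (2021), the degree of $z$ and the affordances at level $\zeta$ are
$$\zeta_z=\mathrm{TV}(P_z^p,I_z),\qquad \mathcal{AF}(\zeta)=\{z\in\mathcal C:\zeta_z\le\zeta\}.$$

**Notation.** For a function $f$ on state-action pairs, $[f]=\sum_i f(x_i)$ is its sum over the transitions of a trajectory. The letters $c$ and $C$ denote positive absolute constants that may change from line to line.

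## 3 Identifying Option Affordances

Finite data cannot resolve degrees arbitrarily close to a threshold, so we allow a gap.

**Definition 1** (Affordance Identification): *Given $0\le\zeta_1<\zeta_2\le1$, a set $\widehat{\mathcal{AF}}\subseteq\mathcal C$ identifies the affordances if it contains every $z$ with $\zeta_z\le\zeta_1$ and no $z$ with $\zeta_z\ge\zeta_2$.*

Our bounds are expressed through
$$g=\zeta_2-\zeta_1,\qquad \rho=\frac{\min\{\zeta_1,g\}}{g^2},\qquad \Psi(b)=\frac{\sqrt b}{g^2}+b(\rho+\rho^2).$$

### 3.1 From Transitions to Trajectories

We distinguish the two kinds of error in Sec. 1 by measuring one-step disagreement at several scales. Let $t_{\min}$ be the power of two in $(g/4000,\,g/2000]$. Let $\mathbb T=\{1,\frac12,\dots,t_{\min}\}$ and $\Lambda=|\mathbb T|$.

**Definition 2** (Discrepancy): *For a reference model $q$ and a scale $t\in\mathbb T$, the discrepancy at $x$ is*
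$$k_t(x)=\sum_{y\in E_x}\min\left\{\frac{\Delta_y^2}{q_x(y)},\ t\Delta_y\right\},\qquad \Delta_y=|p_x(y)-q_x(y)|,$$
*where a term with $q_x(y)=0$ equals $t\Delta_y$.*

**Lemma 1.** *Let $P$ and $Q$ be the laws, under $p$ and $q$, of the record of a rule that makes a bounded number of transitions. Let $\zeta=\mathrm{TV}(P,Q)$. Then*
$$\text{(a)}\quad E_Q\min\{t^2,[k_t]\}\le196\,t\zeta\quad\text{for all }t\in\mathbb T,$$
$$\text{(b)}\quad \zeta\le35\Big(t_{\min}+\sum_{t\in\mathbb T}t\,Q\big([k_t]\ge t^2\big)\Big).$$

The constants do not depend on the bound on the length. The next lemma shows that a discrepancy is cheaper to estimate if we accept an overestimate by a factor of order $K$.

**Lemma 2.** *Fix $x$, write $b=b_x$, and let $K,L\ge1$. Take $n\ge1$ independent samples from $p_x$.*

*(a) For fixed $q_x$ and $t$, there is a statistic $\hat k_t(x)\ge0$ such that, with probability at least $1-3be^{-L}$,*
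$$k_t(x)-\frac{CL}{n}\Big(\sqrt b+\frac{bt}{K}+\frac b{K^2}\Big)\ \le\ \hat k_t(x)\ \le\ 192K\,k_t(x).$$

*(b) If $q_x$ is instead the empirical distribution of the samples, the same conclusion holds with $K=1$ and $\hat k_t(x)=0$.*

The proofs of both lemmas are in Appendix A.1.

### 3.2 Pooling Experience Across Options

The algorithm compares each pair $z$ with a reference model $q^z$, chosen according to the size of the gap.

- **Wide gap, $\zeta_1\le10^{-9}g/\Lambda$.** Set $K=\min\{d,\ 10^{-9}g/(\Lambda\zeta_1)\}$, with $K=d$ if $\zeta_1=0$. Before seeing any data, fix for each $z$ a model $q^z$ with $\mathrm{TV}(P_z^{q^z},I_z)\le\zeta_1$. If there is none, reject $z$.
- **Narrow gap, otherwise.** Set $K=1$. In each round, $q^z$ is that round's empirical model.

For sufficiently large absolute constants $C_1$ and then $C_2$, set
$$L=C_2\log\frac{2d|\mathcal C|}{g\delta},\qquad w_x=C_1L\Big(\frac{\sqrt{b_x}}g+\frac{b_x}K+\frac{b_x}{K^2g}\Big),\qquad m=\Big\lceil\frac{400}g\sum_xw_x\Big\rceil,$$
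where $\delta\in(0,1)$ is the allowed failure probability.

If $n_x$ samples are used at $x$, its *uncertainty* is $\ell(x)=w_x/n_x\in(0,\infty]$. We *cut* a trajectory just before the first transition that would bring its accumulated uncertainty to $1$ or more, and record that a cut occurred. Write $\bar P_z^q$ for the law of the resulting record. Cutting is used only in calculations; real rollouts run to termination.

**Definition 3** (Exposure and Mismatch): *The exposure of $z$ under a model $q$, and the mismatch of $z$, are*
$$U_z(q)=E_{P_z^q}\min\{1,[\ell]\},\qquad D_z=\sum_{t\in\mathbb T}t\,\bar P_z^{q^z}\big([\hat k_t]\ge t^2/2\big),$$
*where $\hat k_t$ is computed relative to $q^z$.*

Both $U_z(q^z)$ and $D_z$ can be evaluated without further interaction with the environment.

**Algorithm 1.** Repeat the following for $R=\lceil\log_2(2|\mathcal C|/\delta)\rceil$ rounds, or until every pair is decided. Then output the accepted pairs.

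1. Collect a *pilot* batch and a *main* batch of $m$ rollouts each. Every rollout uses an independent, uniformly random undecided pair.
2. For each $x$, let $M_x$ be its total number of visits in the main batch. Among the $m$ visit counts of $x$ in individual pilot rollouts, let $v_x$ be the largest that is at most $M_x$, or $0$ if there is none. Set $n_x=v_x\min\{m,\lfloor M_x/v_x\rfloor\}$, or $n_x=0$ if $v_x=0$.
3. Apply Lemma 2 to the first $n_x$ successors of $x$ in the main batch, using (a) for a wide gap and (b) for a narrow gap. If $n_x=0$, set $\hat k_t(x)=0$ and choose the empirical distribution arbitrarily.
4. For each undecided $z$:
   - if $D_z>g/2000$, reject $z$;
   - otherwise, if $U_z(q^z)\le g/8$, accept $z$ when $\mathrm{TV}(P_z^{q^z},I_z)\le\zeta_1+g/2$ and reject it when not;
   - otherwise, leave $z$ undecided.

The pilot batch confines each $n_x$ to at most $m^2$ positive values, however long the rollouts are. This keeps the duration out of the union bound.

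## 4 Theoretical Analysis

We bound the number of rollouts from above (Sec. 4.1) and from below (Sec. 4.2). The upper bound uses two further lemmas, proved in Appendix A.1. The first implies that decisions are correct, and that every pair with small true exposure is decided.

**Lemma 3.** *Fix $z$ and let $q=q^z$. Suppose that for all $t\in\mathbb T$ and all $x$ with $n_x>0$,*
$$k_t(x)-t\,\ell(x)/280\ \le\ \hat k_t(x)\ \le\ 192K\,k_t(x).\tag{1}$$
*Then*

*(a)* $D_z\le10^5K\Lambda\,\mathrm{TV}(P_z^p,P_z^q)$;

*(b)* $\mathrm{TV}(P_z^p,P_z^q)\le35(t_{\min}+D_z)+\frac32U_z(q)$;

*(c)* $U_z(q)\le2U_z(p)+70(t_{\min}+D_z)$.

The second shows that one round makes the true exposure small on average, even if most pairs are never executed.

**Lemma 4.** *Condition on the earlier rounds. Let $z$ be uniform among the pairs undecided at the start of a round, independently of that round's data. Then $E\,U_z(p)\le\frac5m\sum_xw_x$.*

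### 4.1 Rollout Upper Bound

**Theorem 1** (Affordance Identification Bound). *For any options and intents as in Sec. 2, Algorithm 1 identifies the affordances with probability at least $1-\delta$. It uses at most*
$$C\,\log^2\!\Big(\frac{2d|\mathcal C|}{g\delta}\Big)\,\log^2\!\Big(\frac2g\Big)\sum_{x\in\mathcal S\times\mathcal A}\Psi(b_x)$$
*rollouts.*

The proof is in Appendix A.2. The sum runs over primitive state-action pairs. The options enter only through $\log|\mathcal C|$.

**Remark 1.** It suffices for $E_x$ to list the successors that the intents use, plus one. Redirect every other transition to a new state at which all options stop. The degrees are unchanged, because $\zeta_z=\sum_\tau(I_z(\tau)-P_z^p(\tau))_+$ involves only intended trajectories.

The same procedure also learns partial models, and its output supports planning with the intents.

**Corollary 1** (Certified Partial Models). *Let $\varepsilon\in(0,1]$. From $C\,d\,\varepsilon^{-2}\log^2\big(2d|\mathcal C|/(\varepsilon\delta)\big)$ rollouts, with probability at least $1-\delta$, one can find at most $R$ models and assign to each $z\in\mathcal C$ one of them, $q$, with $\mathrm{TV}(P_z^p,P_z^q)\le\varepsilon$.*

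**Corollary 2** (Planning Loss). *Suppose $\widehat{\mathcal{AF}}$ identifies the affordances and every state has an option in $\mathcal{AF}(\zeta_1)$. Take any rewards in $[0,R_{\max}]$ and any discount $\gamma<1$, and let $\bar\gamma=\max_zE_{P_z^p}\gamma^{|\tau|}$. Plan over $\widehat{\mathcal{AF}}$ using the intents as option models. At every state, the resulting policy loses at most*
$$\frac{2\zeta_2R_{\max}}{(1-\gamma)(1-\bar\gamma)}$$
*relative to the best policy that uses only pairs in $\mathcal{AF}(\zeta_1)$.*

### 4.2 Rollout Lower Bound

**Theorem 2** (Identification Lower Bound). *Let $\zeta_2$ be at most a small absolute constant. In each case below there are intents for which any algorithm that succeeds with probability $9/10$ under every model needs, under some model, the stated expected number of rollouts.*

*(a) For any lists with all $b_x\ge4$, and with the primitive actions as the options: $c\sum_x\Psi(b_x)/\log b_x$.*

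*(b) For $E_x=\mathcal S$ with $S\ge4$, and one suitably chosen state-option pair: $c\,\Psi(d)/\log d$.*

The proof is in Appendix A.3. By (a), Theorem 1 is optimal up to logarithmic factors on every such transition graph, and one-step options already attain the worst case. By (b), when $\zeta_1\ge g$, deciding one pair can cost nearly as much as deciding all of them. Table 1 summarizes the trade-off.

| Degree to be accepted | Rollouts, for primitive or temporally extended actions |
|---|---|
| $\zeta_1=0$ | $S^{3/2}A/\zeta_2^2$ |
| $0<\zeta_1\le\zeta_2^2$ | $S^{3/2}A/\zeta_2^2+S^2A\,\zeta_1/\zeta_2^2$ |
| $\zeta_2^2<\zeta_1\le\zeta_2/2$ | $S^{3/2}A/\zeta_2^2+S^2A\,\zeta_1^2/\zeta_2^4$ |
| $\zeta_2/2<\zeta_1<\zeta_2$ | $S^2A/(\zeta_2-\zeta_1)^2$ |

Table 1: **The cost of identifying affordances.** Minimax rates for $E_x=\mathcal S$ and small $\zeta_2$, up to logarithmic factors in $S$, $A$, $|\mathcal C|$ and $1/g$. The environment has about $S^2A$ parameters.

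## 5 Related Work

Affordances were defined through intents by Khetarpal et al. (2020) for actions and by Khetarpal et al. (2021) for options. Khetarpal et al. (2026) use them for partial world modelling with language models. We know of no earlier bound on the cost of identifying option affordances.

The closest statistical result is that of Canonne et al. (2022), who determine the cost of tolerant identity testing for one finite distribution. Theorem 2 reduces to their lower bound. Lemma 2 adapts their idea of using a separate sample to temper a chi-squared statistic. Tests for Markov chains (Daskalakis et al., 2018; Cherapanamjeri and Bartlett, 2019; Wolfer and Kontorovich, 2020) treat exact identity to one symmetric or ergodic chain. The optimal known-structure tests for Bayesian networks of Canonne et al. (2017) assume balancedness. Theorem 1 allows tolerance, control and many simultaneous hypotheses, without such assumptions.

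In RL, Wang et al. (2020) reuse transitions to evaluate a finite set of policies, with logarithmic dependence on the horizon. Zhang et al. (2021) solve reward-free exploration with $S^2A/\varepsilon^2$ episodes, up to logarithmic factors that include the horizon. Li et al. (2021) and Zhang et al. (2022) remove the horizon from policy optimization, at a higher cost in $S$ and $A$. For a given finite set of options, Corollary 1 attains the $S^2A/\varepsilon^2$ rate for whole trajectory laws with no horizon dependence. Theorem 1 goes below that rate by a factor of up to $\sqrt S$.

Lemma 1 is in the tradition of martingale square function inequalities (Burkholder, 1973) and of predictable bounds on variation distance (Kabanov et al., 1986). Related proxies for product distributions appear in Arulandu et al. (2025), Avital et al. (2026) and Smirnov (2026). Cutting trajectories where the model is uncertain follows Kearns and Singh (2002). Sampling unresolved cases at random follows Clarkson (1995), and the exchangeability step in Lemma 4 is a diagonal form of an argument of Cohen et al. (2015).

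## 6 Conclusions and Limitations

We determined the minimax number of rollouts needed to identify option affordances, up to logarithmic factors. It is governed by the primitive transitions and the tolerance. Long options are more sensitive to model error, but their rollouts contain enough additional transitions to compensate.

**Limitations & Future Work.** We count option executions, so a long rollout costs the same as a short one, and we assume that its transitions are observed. The result is statistical: the algorithm examines every candidate pair, and finding $q^z$ for an arbitrary intent may be computationally hard. The constants are large and we report no experiments. The lower bound is a worst case over option sets, and particular sets can be easier. The exact logarithmic factors, and extensions to function approximation, remain open.

# Appendix

## A Proofs

### A.1 Lemmas

#### A.1.1 Proof of Lemma 1

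There are finitely many records. Their probabilities and the discrepancies are continuous in $q$, so both sides of (a) are continuous and the right side of (b) is upper semicontinuous. We may therefore assume $q_x(y)>0$ for all $y\in E_x$.

Expectations below are under $Q$. The rule's own choices cancel in the likelihood ratio of $P$ to $Q$. This ratio is thus a martingale with $Z_0=1$ and
$$Z_{i+1}=Z_i(1+r_i),\qquad r_i=\frac{p_{x_i}(y_i)}{q_{x_i}(y_i)}-1,$$
where $y_i$ is the successor drawn at $x_i$. Given the past and $x_i$, the variable $r_i$ has mean zero, and $\min\{r_i^2,t|r_i|\}$ has mean $k_t(x_i)$. Also, $\zeta=E(1-Z_{\rm end})_+$, and $E|Z_\nu-1|\le2\zeta$ for every stopping time $\nu$.

Let $\psi_t(u)=\sqrt{t^2+u^2}$ and $B_t(u,h)=\psi_t(u+h)-\psi_t(u)-\psi_t'(u)h$. Since $|\psi_t'|\le1$ and $\psi_t''\le1/t$,
$$B_t(u,h)\le\frac2t\min\{h^2,t|h|\}.\tag{2}$$
On $[-2t,2t]$ we have $\psi_t''\ge1/(12t)$. Taylor's formula for $|h|\le t$, and convexity in $h$ for $|h|>t$, give
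$$B_t(u,h)\ge\frac1{24t}\min\{h^2,t|h|\}\qquad\text{if }|u|\le t.\tag{3}$$

*Part (a).* Let $\nu$ be the first time that $|Z_i-1|>t/2$, or the end of the record. Before $\nu$ we have $Z_i\ge1/2$. Apply (3) with $u=Z_i-1$ and $h=Z_ir_i$, and sum over $i<\nu$:
$$\frac1{96t}\,E\sum_{i<\nu}k_t(x_i)\le E\,\psi_t(Z_\nu-1)-t\le E|Z_\nu-1|\le2\zeta.$$
By Markov's inequality, $Q(|Z_\nu-1|>t/2)\le4\zeta/t$. Outside this event, $\nu$ is the end of the record. Hence $E\min\{t^2,[k_t]\}\le192t\zeta+4t\zeta$.

*Part (b).* After $x_i$ is chosen and before $y_i$ is drawn, let $\theta_i$ be the smallest $t\in\mathbb T$ with $\sum_{j\le i}k_t(x_j)<t^2$. The sequence $\theta_i$ is nondecreasing. Let $\nu$ be the first $i$ at which no such $t$ exists, or $Z_i\ge2$, or the record ends. Let $\theta^*=\theta_{\nu-1}$, with $\theta^*=t_{\min}$ if $\nu=0$.

For each $t$, the steps with $\theta_i=t$ have total $k_t$ less than $t^2$. Therefore
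$$\sum_{i<\nu}\frac{k_{\theta_i}(x_i)}{\theta_i}\le\sum_{t\in\mathbb T,\ t\le\theta^*}t\le2\theta^*.$$

Now track $\psi_\theta(Z-1)$, starting from $\psi_{t_{\min}}(0)=t_{\min}$. Since $\psi_t$ is $1$-Lipschitz in $t$, the changes of scale add at most $\theta^*-t_{\min}$ in total. By (2) and $Z_i<2$, transition $i<\nu$ adds at most $8k_{\theta_i}(x_i)/\theta_i$ in conditional expectation. Thus
$$E|Z_\nu-1|\le E\,\psi_{\theta^*}(Z_\nu-1)\le17\,E\theta^*.$$

If $\theta^*>t_{\min}$, then $[k_t]\ge t^2$ for $t=\theta^*/2$. So
$$\theta^*\le t_{\min}+2\sum_{t\in\mathbb T}t\,\mathbf 1\{[k_t]\ge t^2\}.$$
If $\nu$ precedes the end of the record, then $|Z_\nu-1|\ge1$ or $[k_1]\ge1$. Hence $\zeta\le E|Z_\nu-1|+Q([k_1]\ge1)$. Combining the last three bounds proves (b). ∎

#### A.1.2 Proof of Lemma 2

We drop $x$ from the notation. Let $\hat p$ be the empirical distribution of $n_0$ samples, and let $\lambda=L/n_0$. By Bernstein's inequality, with probability at least $1-2be^{-L}$, every $y$ satisfies $|\hat p_y-p_y|\le\sqrt{2p_y\lambda}+\lambda$. We have $p_y\le q_y+\Delta_y$ and $\sqrt{2\Delta_y\lambda}\le\Delta_y/4+2\lambda$. So on this event, for every $q$,
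$$|\hat p_y-p_y|\le e_y+\Delta_y/4,\qquad e_y=\sqrt{2q_y\lambda}+3\lambda.\tag{4}$$

*Part (b).* Take $n_0=n$ and $q=\hat p$. Then (4) gives $\Delta_y\le2\sqrt{q_y\lambda}+4\lambda$. If $q_y\ge\lambda$, then $\Delta_y^2/q_y\le36\lambda$. Otherwise $\Delta_y\le6\lambda$. Hence $k_t\le36bL/n$, as required.

*Part (a).* If $n<100L$, output $0$, which suffices because $k_t\le2$. Otherwise take $n_0=\lceil n/2\rceil$ and condition on these samples, assuming (4). Divide the remaining samples into $J=\lceil8L\rceil$ pairs of blocks, with a common block size $n'$ satisfying $1/n'\le C\lambda$.

Call $y$ *heavy* if $\hat\Delta_y:=|\hat p_y-q_y|>5e_y$, and *light* otherwise. Split $k_t=k^{\rm h}+k^{\rm l}$ accordingly.

*Heavy outcomes.* Here (4) gives $\Delta_y/2\le\hat\Delta_y\le2\Delta_y$. Substituting $\hat\Delta_y$ for $\Delta_y$ in $k^{\rm h}$ therefore gives an estimate $\hat k^{\rm h}\in[k^{\rm h}/4,\,4k^{\rm h}]$.

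*Light outcomes.* Here (4) gives $\Delta_y\le8e_y$. Define
$$\sigma=\min\{Kt,\sqrt b\},\qquad a=\lambda(\sigma^{-1}+\sigma^{-2}),\qquad \bar q_y=q_y+a,\qquad \chi=\sum_{y\text{ light}}\frac{\Delta_y^2}{\bar q_y}.$$
Since $\lambda\le\sigma^2a$ and $\lambda\le\sigma a$, we have $e_y\le4\sigma\bar q_y$. Thus $\Delta_y\le32\sigma\bar q_y$ for light $y$, and
$$\chi\le32K\,k^{\rm l}.\tag{5}$$
If $q_y\ge a$, then $\Delta_y^2/q_y\le2\Delta_y^2/\bar q_y$. If $q_y<a$, then $t\Delta_y\le\Delta_y^2/\bar q_y+t^2a/2$. Summing over the light outcomes,
$$k^{\rm l}\le2\chi+t^2ab\le2\chi+\lambda\Big(2\sqrt b+\frac{bt}K+\frac b{K^2}\Big).\tag{6}$$

*Estimating $\chi$.* For a pair of blocks with empirical distributions $p'$ and $p''$, let
$$Y=\sum_{y\text{ light}}\frac{(p'_y-q_y)(p''_y-q_y)}{\bar q_y}.$$
Then $EY=\chi$. For one sample $X\sim p$, let $\Sigma$ be the covariance matrix of the vector $(\mathbf 1\{X=y\}/\sqrt{\bar q_y})_{y\text{ light}}$. Independence of the two blocks gives
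$$\operatorname{Var}Y\le\frac{\operatorname{tr}\Sigma^2}{n'^2}+\frac{2\|\Sigma\|\chi}{n'}.$$
We have $0\preceq\Sigma\preceq\operatorname{diag}(p_y/\bar q_y)$ and $p_y/\bar q_y\le1+\Delta_y/\bar q_y$. Therefore
$$\|\Sigma\|\le1+32\sigma,\qquad \operatorname{tr}\Sigma^2\le2b+2\chi/a\le2b+2\chi\sigma/\lambda.$$
As $\sigma\le\sqrt b$, it follows that $\operatorname{Var}Y\le C(\lambda^2b+\lambda\chi\sqrt b)$.

By Chebyshev's inequality, $|Y-\chi|\le\chi/2+C_0\lambda\sqrt b$ with probability at least $3/4$, for an absolute constant $C_0$. By Hoeffding's inequality, the median $\hat\chi$ of the $J$ copies of $Y$ obeys the same bound with probability at least $1-e^{-J/8}\ge1-e^{-L}$.

Output
$$\hat k_t=4\hat k^{\rm h}+4\big(\hat\chi-C_0\lambda\sqrt b\big)_+.$$
Then $k^{\rm h}+2\chi-8C_0\lambda\sqrt b\le\hat k_t\le16k^{\rm h}+6\chi$. The claim follows from (5), (6) and $\lambda\le2L/n$. ∎

#### A.1.3 Proof of Lemma 3

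Write $\bar Q=\bar P_z^q$ and $\bar\zeta=\mathrm{TV}(\bar P_z^p,\bar Q)$. Since $\min_x\ell(x)>0$, cut records have bounded length, so Lemma 1 applies to them. They contain no transition from a pair with $n_x=0$, so (1) holds along them. A cut record is a function of the full trajectory, and hence $\bar\zeta\le\mathrm{TV}(P_z^p,P_z^q)$.

*Part (a).* If $[\hat k_t]\ge t^2/2$, then $[k_t]\ge t^2/(384K)$. By Lemma 1(a) and Markov's inequality, this has $\bar Q$-probability at most $384\cdot196\,K\bar\zeta/t$. Multiply by $t$ and sum over $\mathbb T$.

*Parts (b) and (c).* By (1), if $[k_t]\ge t^2$, then $[\hat k_t]\ge t^2/2$ or $t\le[\ell]/140$. The scales $t\le[\ell]/140$ sum to at most $[\ell]/70$. The uncertainty of a cut record is less than $1$ and at most that of the full trajectory, so $E_{\bar Q}[\ell]\le U_z(q)$. Lemma 1(b) now gives
$$\bar\zeta\le35(t_{\min}+D_z)+\tfrac12U_z(q).\tag{7}$$

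A trajectory that is not cut coincides with its record. So for every event $F$,
$$P_z^q(F)-P_z^p(F)\le\bar\zeta+P_z^q(\text{cut})\le\bar\zeta+U_z(q).$$
With (7), this proves (b).

The quantity $\min\{1,[\ell]\}$ of the full trajectory is a $[0,1]$-valued function of the cut record, because it equals $1$ whenever a cut occurs. Thus $U_z(q)\le U_z(p)+\bar\zeta$. Substituting (7) and rearranging proves (c). ∎

#### A.1.4 Proof of Lemma 4

Draw a fresh rollout from the random pair $z$. This rollout and the $2m$ rollouts of the round are independent and identically distributed. Let $N_x$ be its number of visits to $x$, and read $0/0$ as $0$. Since $w_x\ge1$,
$$\min\{1,[\ell]\}\le\sum_xw_x\min\{1,N_x/n_x\}.$$
It suffices to show that each minimum on the right has expectation at most $5/m$.

Fix $x$ and drop it from the notation. We claim that
$$\min\{1,N/n\}\le\mathbf 1\{v<N\le M\}+\min\{1,2N/M\}+1/m.$$
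This is immediate if $N=0$ or $N>v$. If $0<N\le v$, it follows from $n\ge\min\{mv,M/2\}$.

For the first term, condition on $M$ and consider the fresh count together with the $m$ pilot counts. If $v<N\le M$, the fresh count is the unique largest among those that are at most $M$. By exchangeability, this has probability at most $1/(m+1)$.

The second term is at most $3N/(N+M)$. The fresh count is exchangeable with the $m$ counts of the main batch, so this has expectation at most $3/(m+1)$. The three expectations sum to at most $5/m$. ∎

### A.2 Proofs - Upper Bound Analysis

#### A.2.1 Proof of Theorem 1

**Accuracy of the estimates.** In each round, give every $x$ a fresh infinite sequence of independent draws from $p_x$. Generate the main batch by using the $j$th draw at the $j$th visit to $x$. This produces the correct law, and the sequences are independent of the pilot batch and the earlier rounds.

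Given the pilot batch, a positive $n_x$ must equal $jv$ for some $j\le m$ and some pilot count $v$. Apply Lemma 2 to the initial segments of each of these at most $m^2$ lengths, for every $x$, $z$ and $t$. Over all rounds, the total failure probability is at most
$$3d\,R\,|\mathcal C|\,\Lambda\,m^2e^{-L}.$$
Since $m\le CC_1Ld/g^2$, this is at most $\delta/2$ when $C_2$ is large enough.

Every scale satisfies $t>g/4000$. So for $C_1$ large enough, the additive error in Lemma 2 is at most $t\,w_x/(280n_x)$. Let $\mathcal G_r$ be the event that (1) holds for all undecided pairs in each of the first $r$ rounds. We have shown that $\Pr(\mathcal G_R)\ge1-\delta/2$.

**Correctness on $\mathcal G_R$.** Suppose $\zeta_z\le\zeta_1$. With a wide gap, $p$ itself is an admissible choice of $q^z$, so $z$ is not rejected at the outset. The chosen model satisfies $\mathrm{TV}(P_z^p,P_z^{q^z})\le2\zeta_1$, and Lemma 3(a) gives
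$$D_z\le2\cdot10^5K\Lambda\zeta_1<g/2000.$$
With a narrow gap, $D_z=0$. In neither case is $z$ rejected for mismatch.

Any pair decided by the second rule of step 4 satisfies, by Lemma 3(b),
$$\mathrm{TV}(P_z^p,P_z^{q^z})\le\frac{35g}{1000}+\frac{3g}{16}<\frac g4.\tag{8}$$
So $\mathrm{TV}(P_z^{q^z},I_z)$ is within $g/4$ of $\zeta_z$, and the decision complies with Definition 1.

**Progress.** Suppose that (1) holds, that $U_z(p)\le g/40$, and that $z$ is not rejected for mismatch. Lemma 3(c) gives
$$U_z(q^z)\le\frac g{20}+\frac{70g}{1000}<\frac g8,$$
so $z$ is decided in this round.

Lemma 4 gives $E\,U_z(p)\le g/80$. By Markov's inequality, the expected fraction of undecided pairs with $U_z(p)>g/40$ is at most $1/2$. If $W_r$ pairs remain undecided after round $r$, then
$$E\big(W_r\mathbf 1_{\mathcal G_r}\big)\le\tfrac12E\big(W_{r-1}\mathbf 1_{\mathcal G_{r-1}}\big).$$
Hence $\Pr(W_R>0\text{ and }\mathcal G_R)\le2^{-R}|\mathcal C|\le\delta/2$. The algorithm therefore succeeds with probability at least $1-\delta$.

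**Number of rollouts.** With a wide gap, $\rho=\zeta_1/g^2$ and $1/K\le1/d+C\Lambda g\rho$. Since $b_x\le d$,
$$\frac{w_x}g\le CL\Big(\frac{\sqrt{b_x}}{g^2}+\Lambda b_x\rho+\Lambda^2b_x\rho^2\Big)\le CL\Lambda^2\Psi(b_x).$$
With a narrow gap, $\rho\ge10^{-9}/(\Lambda g)$, so again $w_x/g\le CLb_x/g^2\le CL\Lambda^2\Psi(b_x)$.

The algorithm uses at most $2mR$ rollouts. The theorem follows from $R\le CL$ and $\Lambda\le C\log(2/g)$. ∎

#### A.2.2 Proof of Corollary 1

Run the narrow-gap procedure with $g=\varepsilon$. When a pair meets the exposure condition in step 4, assign it that round's empirical model and mark it as decided. The accuracy and progress arguments above do not use the intents, and (8) gives the error bound. There is one model per round, and $2mR\le CL^2d/\varepsilon^2$. ∎

#### A.2.3 Proof of Corollary 2

This is the standard simulation argument. Let $V_{\max}=R_{\max}/(1-\gamma)$. Fix a policy that uses only pairs in $\widehat{\mathcal{AF}}$, with true value $V$ and value $V_I$ under the intents.

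The discounted return of a trajectory $\tau$, plus $\gamma^{|\tau|}$ times $V_I$ at its endpoint, lies in $[0,V_{\max}]$. Every accepted pair has $\zeta_z<\zeta_2$, so the true and intended Bellman backups of $V_I$ differ by at most $\zeta_2V_{\max}$. The true backup is a $\bar\gamma$-contraction, and hence
$$\|V-V_I\|_\infty\le\frac{\zeta_2V_{\max}}{1-\bar\gamma}.$$
Apply this to the planned policy and to the best policy over $\mathcal{AF}(\zeta_1)\subseteq\widehat{\mathcal{AF}}$. The former has at least the value of the latter under the intents, which gives the claim. ∎

### A.3 Proofs - Lower Bound Analysis

We use the following result.

**Fact** (Canonne et al., 2022, Theorem 1.1). *Let $u$ be the uniform distribution on $n\ge2$ points, and let $0\le\epsilon_1<\epsilon_2\le c$. Distinguishing $\|\mu-u\|_1\le\epsilon_1$ from $\|\mu-u\|_1\ge\epsilon_2$ with probability $4/5$ requires*
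$$\Omega\left(\frac{\sqrt n}{\epsilon_2^2}+\frac n{\log n}\max\Big\{\frac{\epsilon_1}{\epsilon_2^2},\ \frac{\epsilon_1^2}{\epsilon_2^4}\Big\}\right)$$
*samples from $\mu$.*

#### A.3.1 Proof of Theorem 2

**A hard problem on $n\ge4$ points.** Set
$$\epsilon_1=4\min\{\zeta_1,g\},\qquad \epsilon_2=\epsilon_1+4g,\qquad h=\zeta_1-\min\{\zeta_1,g\}.$$
Given a distribution $\mu$ on $n-2$ points, and with $u$ uniform on those points, form the distributions
$$\mu^+=\big(\tfrac12\mu,\ \tfrac12-h,\ h\big),\qquad u^+=\big(\tfrac12u,\ \tfrac12,\ 0\big).$$
Then $\mathrm{TV}(\mu^+,u^+)=\frac14\|\mu-u\|_1+h$. In the two cases of the Fact, this is at most $\zeta_1$ or at least $\zeta_2$, respectively.

A sample from $\mu^+$ can be generated from at most one sample from $\mu$, and $4g\le\epsilon_2\le8g$. So no test with fewer than
$$m^*(n)=c\,\Psi(n)/\log n$$
samples separates these two cases with worst-case error at most $1/5$. There are finitely many deterministic tests of this size. By the minimax theorem, there is therefore a prior $\Pi_n$ on these instances under which every such test errs with probability at least $1/6$.

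**Part (a).** Give each primitive pair $x$ the intent $u^+$ on $E_x$, and draw the distributions $p_x$ independently from $\Pi_{b_x}$.

An identification algorithm yields a test for $p_x$. The test simulates all other pairs from their priors, and gives up if the algorithm would use $m^*(b_x)$ or more samples at $x$. Its error is at most $1/10$ plus the probability of giving up, so that probability is at least $1/6-1/10=1/15$.

The expected number of rollouts at $x$ is thus at least $m^*(b_x)/15$. Summing over $x$ proves the bound on average over the prior, and hence for some model.

**Part (b).** List all state-action pairs as $(s_j,a_j)$ for $j=1,\dots,SA$. Consider the history-dependent option that starts at $s_1$ and takes action $a_j$ at step $j$. It continues only if $j<SA$ and the next state is $s_{j+1}$.

This option has $n=SA(S-1)+1\ge d/2$ possible trajectories, and it uses each state-action pair at most once. Every distribution on these trajectories arises from some model: let $p_{(s_j,a_j)}$ be the conditional law of the next state, given that step $j$ is reached. With intent $u^+$, identifying whether this pair is affordable therefore solves the hard problem on $n$ points, one rollout per sample. The truncation argument of part (a) gives at least $m^*(n)/15\ge c\,\Psi(d)/\log d$ expected rollouts. ∎
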